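\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\EE}{\mathbf E}
\newcommand{\RR}{\mathbf R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\large ON THE NUMBER OF COVARIANCE MATRICES NEEDED IN MINIMAX DETECTION
OF GAUSSIAN SIGNALS IN WHITE NOISE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.4cm

{\bf Abstract -- }
A Gaussian stochastic signal of length $n$, whose covariance matrix belongs
to a given set, is to be detected in white Gaussian noise at a fixed false
alarm probability. Some sets can be replaced by one matrix without changing
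the exponent of the minimax miss probability. We ask how many of its members
are needed to replace an arbitrary set. We prove that, as $n\to\infty$,
$1.08^n$ members always suffice, whatever the signal power, while $1.07^n$
members sometimes do not. If the eigenvalues of the signal covariances are at
most $s$ times the noise variance, and $s\le3$, we find the best base of the
exponential exactly. The likelihood ratio detectors of the selected members,
together with an energy detector, attain the minimax exponent over the whole
set. We also give a dimension-free bound on the number of members and apply
it to stationary signals.

\section{Introduction, Definitions and Main Results}

Let an observation $y\in\RR^n$ obey one of two hypotheses
\begin{equation}\label{mod1}
\mathcal H_0:\ y\sim\PP=\mathcal N(0,I),\qquad
\mathcal H_1:\ y\sim\QQ_V=\mathcal N(0,V),\quad V\in\cM,
\end{equation}
where $\cM$ is a given nonempty set of positive definite matrices. Our main
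object is the model of a signal in noise,
\begin{equation}\label{mod2}
\mathcal H_0:\ y=\xi,\qquad \mathcal H_1:\ y=\xi+\mathbf s,
\end{equation}
where $\xi\sim\mathcal N(0,I)$ and $\mathbf s\sim\mathcal N(0,S)$ are
independent. It is the case of \eqref{mod1} in which $V=I+S\ge I$ for all
$V\in\cM$.

A test accepts $\mathcal H_0$ on a region $\cD\subseteq\RR^n$. Its false alarm
probability, its miss probability and the minimax miss probability are
\[
\alpha(\cD)=1-\PP(\cD),\qquad
\beta(\cD,\cM)=\sup_{V\in\cM}\QQ_V(\cD),\qquad
\beta(\alpha,\cM)=\inf_{\alpha(\cD)\le\alpha}\beta(\cD,\cM).
\]
We write $\beta(\alpha,V)$ if $\cM=\{V\}$, and denote by $L_V=d\QQ_V/d\PP$ the
likelihood ratio (LR).

Zhang and Poor \cite{ZP}, for stationary signals, and Burnashev
\cite{B21,B22}, for general matrices, studied when a set has the same miss
exponent as one matrix $M$. By \cite{B21}, under mild assumptions this is so
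if $M\in\cM$ and
\begin{equation}\label{dom}
\sup_{V\in\cM}\EE_{\PP}(L_V/L_M)\le e^{o(n)} .
\end{equation}
One LR-detector is then asymptotically minimax. For sets that admit no such
reduction, \cite{B21} points to the Bayes test with a least favorable prior
on $\cM$.

It is natural to ask what lies between these two cases. {\it If one member of
a set cannot replace it, how many members can?} A matrix has $n(n+1)/2$ free
entries, so direct discretization gives exponentially many members in $n^2$.
It turns out that in model \eqref{mod2} a slowly growing exponential in $n$ is
enough, even for signals of unbounded power.

For $0<s<\infty$ let $\cC_n(s)$ be the set of symmetric $n\times n$ matrices
with $I\le V\le(1+s)I$. Thus $s$ bounds the signal-to-noise ratio in every
direction. Let $\cC_n(\infty)$ consist of all $V\ge I$.

{\bf Definition 1}. A rate $R>0$ is {\it sufficient} for $s$ if, for every
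$0<\alpha<1$ and every sequence of sets $\cM_n\subseteq\cC_n(s)$, there are
subsets $\cM_n'\subseteq\cM_n$ of at most $e^{nR}$ members such that
\begin{equation}\label{repl}
\ln\beta(\alpha,\cM_n')=\ln\beta(\alpha,\cM_n)+o(n),\qquad n\to\infty .
\end{equation}
The infimum of sufficient rates is denoted by $R(s)$.

Relation \eqref{repl} says that the subset is as hard to detect as the whole
set. It does not say that a test designed for the subset works for the whole
set. We shall obtain that property as well, with tests of the following form.

{\bf Definition 2}. A {\it bank of LR-detectors} on
$\cM'=\{V_1,\ldots,V_N\}$ is a test with
\[
\cD=\{y\in\cK_0:\ L_{V_j}(y)\le t_j,\ j=1,\ldots,N\},\qquad 0<t_j\le\infty,
\]
where $\cK_0=\RR^n$. If instead $\cK_0$ is a ball centered at the origin, we
call it a bank {\it with an energy detector}.

\subsection{Kullback--Leibler distance}
We write $|V|=\det V$, denote the inner product by $(x,y)$, and put
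$D(\mu\|\nu)=\EE_\mu\ln(d\mu/d\nu)$. The mean and the variance of
$\ln(d\QQ_V/d\QQ_M)$ under $\QQ_V$ are
\[
D(V\|M)=\frac12\left[\tr(M^{-1}V)-n-\ln\frac{|V|}{|M|}\right],\qquad
\sigma^2(V,M)=\frac12\tr\left[(M^{-1}V-I)^2\right].
\]
By Stein's lemma, the miss exponent of one matrix is governed by $D(I\|V)$.
The number of matrices will be governed by distances taken in the opposite
direction.

\subsection{Assumptions}
In Theorems 1--3 the matrices come from model \eqref{mod2}, so that
\begin{equation}\label{LR}
L_V(y)=|V|^{-1/2}e^{(y,A_Vy)/2},\qquad 0\le A_V=I-V^{-1}<I .
\end{equation}
The sets need not be convex, their members need not commute, and the
exponents need not have limits. False alarm probabilities do not depend
on $n$.

\subsection{Main results}
Put $\rho=s/(1+s)$, with $\rho=1$ for $s=\infty$, and define
\begin{equation}\label{kappa}
\kappa(s)=\max_{0<b<\rho}\ \frac12\left[\ln(1+b)-
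\frac{b(1-\rho+b)}{\rho}\,\ln\frac{1+b}{1-\rho+b}\right].
\end{equation}
For example, $\kappa(1)\approx0.0159$, $\kappa(3)\approx0.0367$ and
$\kappa(\infty)\approx0.0680$.

{\bf Theorem 1}. {\it For model \eqref{mod2},
\[
R(s)=\kappa(s)\quad\text{if }0<s\le3,\qquad\quad
\kappa(s)\le R(s)\le\frac5{66}\quad\text{if }3<s\le\infty .
\]
In particular, $1.07<e^{R(\infty)}<1.08$.}

We do not know whether $R(s)=\kappa(s)$ for $s>3$. The upper bounds in
Theorem 1 follow from a stronger statement.

{\bf Theorem 2}. {\it Let $0<\alpha'<\alpha<1$. Suppose that either $s\le3$ and
$R>\kappa(s)$, or $s=\infty$ and $R>5/66$. Then for
$n\ge n_0(\alpha,\alpha',s,R)$ every set $\cM\subseteq\cC_n(s)$ has a subset
$\cM'$ of at most $e^{nR}$ members, and a bank $\cD$ on $\cM'$ with an energy
detector, such that}
\begin{equation}\label{th2}
\alpha(\cD)\le\alpha,\qquad \beta(\cD,\cM)\le n^2\beta(\alpha',\cM').
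\end{equation}

The left-hand side of the last inequality concerns one test and the whole set.
The right-hand side concerns the best test for the subset alone.

The next bound does not involve the dimension, and is better for weak signals
or small sets.

{\bf Theorem 3}. {\it Let $0<\alpha'<\alpha<1$, $\cM\subseteq\cC_n(\infty)$ and
$\sigma=\sup_{V\in\cM}\sigma(V,I)<\infty$. Let positive definite matrices
$M_1,\ldots,M_r$ and a number $d$ be such that
\[
\min_{i}\,[D(V\|M_i)+\sigma(V,M_i)]\le d\qquad\text{for all }V\in\cM .
\]
Then there are a subset $\cM'\subseteq\cM$ and a bank $\cD$ on $\cM'$ with
$\alpha(\cD)\le\alpha$ and}
\begin{equation}\label{th3}
\#\cM'\le1+2e^{d}\sum_{i=1}^r\ln\frac1{\beta(\alpha,M_i)},\qquad
\beta(\cD,\cM)\le\frac{33(1+3\sigma)}{\alpha-\alpha'}\,\beta(\alpha',\cM').
\end{equation}

{\it Remark 1}. Take $r=1$, $M_1=I$, and let $D^*=\sup_{V\in\cM}D(V\|I)$. If
$\cM\subseteq\cC_n(s)$ with $s<\infty$ fixed, then $\sigma^2\le2(1+s)D^*$, and
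\eqref{th3} gives $\ln\#\cM'\le D^*+O(1+\sqrt{D^*})$ in every dimension.
Example 1 shows that the leading term $D^*$ cannot be lowered in a
dimension-free bound, whatever the nonzero eigenvalues of the signal are.

\subsection{Lower bound}
The hardest sets for $s\le3$ consist of signals that fill an unknown subspace
of a suitable dimension. Let $0<k_-<1<k_+$ and $-\infty<b<k_-$. Define
$\theta\in(0,1)$ and $\varphi$ by
\begin{equation}\label{theta}
\frac\theta{k_-}+\frac{1-\theta}{k_+}=1,\qquad
\varphi=\frac12\left[\theta\ln k_-+(1-\theta)\ln k_+\right].
\end{equation}
By Jensen's inequality, $\varphi>0$. Let $\mathcal O_n$ be the set of matrices
\[
V_\Pi=(k_--b)^{-1}\Pi+(k_+-b)^{-1}(I-\Pi),
\]
where $\Pi$ runs over all orthogonal projections of rank
$\lfloor\theta n\rfloor$.

{\bf Proposition 1}. {\it For $0<\alpha<1$ and $0<R<\varphi$ there is $c>0$
such that, for large $n$, every $\cM'\subseteq\mathcal O_n$ with at most
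$e^{nR}$ members satisfies
$\beta(\alpha,\cM')\le e^{-cn}\beta(\alpha,\mathcal O_n)$.}

The question of this paper was suggested by \cite{B21}. Besides the reductions
to one matrix in \cite{ZP,B21,B22}, the closest earlier result that we know is
in \cite{B17}, where a set is reduced by discarding signals that are stronger
than other members. That reduction gives no bound on the number of remaining
members.

Our selection of members is modelled on Feinstein's construction of a maximal
code \cite{F}. That about $e^D$ components are needed to imitate a mixture is
familiar from channel resolvability \cite{HV}, and our lower bounds follow that
pattern. For the upper bounds, the difficulty is that the relevant laws are
conditioned on an unknown acceptance region, which may have exponentially small
probability. We control them by the Poincar\'e inequality for even functions
of \cite{CFM}, the logarithmic Sobolev inequality of \cite{FIL}, and reverse
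hypercontractivity \cite{Bo}. The last tool was applied to converses in
information theory in \cite{LHV}.

Section 2 describes the selection and proves Theorem 3. Section 3 proves
Theorems 1 and 2 and Proposition 1. Stationary signals are treated in
Section 4, and examples in Section 5.

\section{Auxiliary Results and Proof of Theorem 3}

\subsection{Known inequalities}
A {\it body} is a closed convex set, symmetric about the origin, with nonempty
interior. It may be unbounded. Let $\cL(V)$ be the class of probability
measures whose density with respect to $\QQ_V$ is even and log-concave. It
contains $\QQ_V(\cdot\,|\cK)$ for every body $\cK$.

For $Y\sim\mu$ and an independent $Z\sim\PP$, put
\[
Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,Z,
\]
and let $\mu_t$ be the law of $Y_t$. For a measure $\nu$ with a smooth positive
density $f$ we write, assuming these quantities finite,
\[
v_i=\EE_\nu y_i^2,\qquad J_i=\EE_\nu(\partial_i\ln f)^2,\qquad
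J(\nu)=\EE_\nu\Big\|\nabla\ln\frac{d\nu}{d\PP}\Big\|^2=\sum_i(J_i-2+v_i).
\]
They are finite for $\nu=\mu_t$ if $t>0$ and $\mu$ has compact support. We use
the following facts.

{\bf A} \cite{BL}. If $\mu\in\cL(V)$, then
$\Var_\mu g\le\EE_\mu(\nabla g,V\nabla g)$ for smooth $g$. Also
$\mu_t\in\cL(e^{-2t}V+(1-e^{-2t})I)$, and hence $\mu_t\in\cL(V)$ if $V\ge I$.

{\bf B} \cite{CFM}. If $\mu=\PP(\cdot\,|\cK)$ for a body $\cK$, and $g$ is an
even polynomial, then $\Var_\mu g\le\frac12\EE_\mu\|\nabla g\|^2$.

{\bf C} \cite{St}. We have $J_iv_i\ge1$ and
$D(\nu\|\PP)\le\frac12\sum_i(\ln J_i+v_i-1)$. The latter is Stam's inequality,
applied after rescaling the coordinates so that all $J_i=1$. Also,
$D(\mu_t\|\PP)$ is nonincreasing, with derivative $-J(\mu_t)$ for $t>0$
(de Bruijn's identity).

{\bf D} \cite[Theorem 1]{FIL}. If $\nu$ has mean zero, $0<\lambda<1$, and
$\lambda\Var_\nu g\le\EE_\nu\|\nabla g\|^2$ for all smooth $g$, then
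\[
D(\nu\|\PP)\le\frac{c(\lambda)}2J(\nu),\qquad
c(\lambda)=\frac{1-\lambda+\lambda\ln\lambda}{(1-\lambda)^2}.
\]

{\bf E} (Nguyen and Wang; see \cite[Theorem 2.3]{FMW}). If $\nu$ has a
log-concave density $f$ on $\RR^n$, then $\Var_\nu\ln f\le n$.

{\bf F} \cite{Bo}. If $Y\sim\PP$ and $t>0$, then for all Borel sets
$\mathcal U,\cK$
\[
\Pr\{Y\in\mathcal U,\ Y_t\in\cK\}\ge[\PP(\mathcal U)\PP(\cK)]^{1/(1-e^{-t})}.
\]

\subsection{Two lemmas}
Conditioning on a body does not increase the distance between centered
Gaussian laws.

{\bf Lemma 1}. {\it Let $V,M>0$, let $\cK$ be a body, and put
$\mu=\QQ_V(\cdot\,|\cK)$, $\nu=\QQ_M(\cdot\,|\cK)$. Then}
\[
D(\mu\|\nu)\le D(V\|M),\qquad \Var_\mu\ln\frac{d\mu}{d\nu}\le\sigma^2(V,M).
\]

{\it Proof}. Under $\PP(\cdot\,|\cK)$ the covariance matrix is at most $I$,
by A. So B gives, for every symmetric matrix $B$,
\[
\Var\,(y,By)\le2\EE\|By\|^2\le2\tr B^2=\Var_{\PP}(y,By).
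\]
By a linear change of variables, conditioning any nondegenerate centered
Gaussian law on a body does not increase the variance of a quadratic form.
This proves the second inequality.

Now let $B=M^{-1}-V^{-1}$ and $\psi_{\cK}(t)=\ln\int_{\cK}e^{t(y,By)/2}d\QQ_M$
for $0\le t\le1$. Then
\[
D(\mu\|\nu)=\psi_{\cK}'(1)-\psi_{\cK}(1)+\psi_{\cK}(0)
=\int_0^1t\,\psi_{\cK}''(t)\,dt .
\]
Here $\psi_{\cK}''(t)$ is the variance of $(y,By)/2$ under the centered
Gaussian law with inverse covariance $(1-t)M^{-1}+tV^{-1}$, conditioned on
$\cK$. Hence $\psi_{\cK}''\le\psi_{\RR^n}''$, and the first inequality follows.
\qquad$\Box$

{\bf Lemma 2}. {\it Let $y$ have a log-concave density, and let $X=(y,Ay)/2$
with $A\ge0$, $A\ne0$. Let $F$ be the distribution function of $X$, let
$F(m)=1/2$, and let $\Lambda\ge\max\{1,3\sqrt{\Var X}\}$. If $u\le m$ and
$F(u)>0$, then}
\[
F(u+1)-F(u)\ge\frac{F(u+1)}{3\Lambda},\qquad
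\EE(X\,|\,X\le u+1)\ge u-3\Lambda .
\]

{\it Proof}. The function $F$ is continuous. Since $X$ is convex, $\ln F$ is
concave by Pr\'ekopa's theorem \cite{Pr}. We have $|\EE X-m|\le\sqrt{\Var X}$,
so Chebyshev's inequality gives $F(m+\Lambda)\ge3/4$. Thus the slope of $\ln F$
over $[m,m+\Lambda]$ is at least $\Lambda^{-1}\ln(3/2)$. By concavity, for
$w\ge0$,
\[
\frac{F(u)}{F(u+1)}\le\Big(\frac23\Big)^{1/\Lambda}\le1-\frac1{3\Lambda},\qquad
\frac{F(u-w)}{F(u)}\le\Big(\frac23\Big)^{w/\Lambda}.
\]
Integration in $w$ gives $\EE(X|X\le u)\ge u-3\Lambda$. Conditioning on
$X\le u+1$ instead can only increase this mean. \qquad$\Box$

\subsection{Selection of members}
If $I\in\cM$, Theorems 2 and 3 hold trivially with $\cM'=\{I\}$, since
$\beta(\alpha',I)=1-\alpha'$. So assume $I\notin\cM$.

The procedure has a parameter $0\le\eta<1$, which is needed only for very
strong signals. Put
\[
X_V(y)=\frac{1-\eta}2(y,A_Vy),\qquad d\widetilde\QQ_V=|V|^{-1/2}e^{X_V}d\PP,
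\qquad \widetilde V=[I-(1-\eta)A_V]^{-1}.
\]
Then $\widetilde\QQ_V\le\QQ_V$ by \eqref{LR}, the measure $\widetilde\QQ_V$ is
a multiple of $\QQ_{\widetilde V}$, and $I\le\widetilde V\le V$.

Start from a body $\cK_0$ with $\PP(\cK_0)\ge1-\alpha$. At step $j=1,2,\ldots$
choose $V_j\in\cM$ such that
\begin{equation}\label{greedy}
\widetilde\QQ_{V_j}(\cK_{j-1})\ge\frac12\sup_{V\in\cM}\widetilde\QQ_V(\cK_{j-1}).
\end{equation}
Write $X_j=X_{V_j}$, and let $m_j>0$ be the median of $X_j$ under
$\QQ_{\widetilde V_j}(\cdot\,|\cK_{j-1})$. Choose a threshold $0<x_j\le m_j$,
by a rule to be specified, and put
\[
\cK_j=\cK_{j-1}\cap\{X_j\le x_j\},\qquad \cE_j=\cK_{j-1}\cap\{X_j>m_j\}.
\]
All $\cK_j$ are bodies, and the sets $\cE_j$ are disjoint. Stop at the first
$N$ with $\PP(\cK_N)<1-\alpha$, and take
\[
\cM'=\{V_1,\ldots,V_N\},\qquad \cD=\cK_{N-1}.
\]
If $\cK_0$ is $\RR^n$ or a centered ball, then $\cD$ is a bank on $\cM'$, and
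$\alpha(\cD)\le\alpha$.

{\bf Lemma 3}. {\it Suppose that the procedure stops and that
$\zeta=\sum_{j\le N}\PP(\cE_j)-\alpha'>0$. Let $\Lambda\ge1$ be such that, for
every $j$, the variance of $X_j$ under $\QQ_{\widetilde V_j}(\cdot\,|\cK_{j-1})$
is at most $\Lambda^2/9$. Then}
\[
\sup_{V\in\cM}\widetilde\QQ_V(\cD)\le\frac{33\Lambda}{\zeta}\,\beta(\alpha',\cM').
\]

{\it Proof}. Denote the left-hand side by $\beta^*$, and put
$l_j=|V_j|^{-1/2}e^{m_j}$. The density $d\widetilde\QQ_{V_j}/d\PP$ exceeds $l_j$
on $\cE_j$, and is at most $el_j$ where $X_j\le m_j+1$. Lemma 2 with $u=m_j$,
relation \eqref{greedy} and the inclusion $\cD\subseteq\cK_{j-1}$ give
\[
el_j\PP(\cE_j)\ge\widetilde\QQ_{V_j}(\cE_j\cap\{X_j\le m_j+1\})
\ge\frac{\widetilde\QQ_{V_j}(\cK_{j-1})}{6\Lambda}\ge\frac{\beta^*}{12\Lambda}.
\]
Let $\cD'$ be any region with $\alpha(\cD')\le\alpha'$. Then
$\sum_j\PP(\cD'\cap\cE_j)\ge\zeta\ge\zeta\sum_j\PP(\cE_j)$, so
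$\PP(\cD'\cap\cE_j)\ge\zeta\PP(\cE_j)$ for some $j$. For this $j$,
\[
\QQ_{V_j}(\cD')\ge l_j\PP(\cD'\cap\cE_j)\ge\frac{\zeta\beta^*}{12e\Lambda}.
\]
It remains to note that $12e<33$. \qquad$\Box$

\subsection{Proof of Theorem 3}
Take $\eta=0$, $\cK_0=\RR^n$ and $x_j=m_j$. Assign step $j$ to an index $i$ for
which $D(V_j\|M_i)+\sigma(V_j,M_i)\le d$. Let $\mu$ and $\nu$ be the laws
$\QQ_{V_j}$ and $\QQ_{M_i}$ conditioned on $\cK_{j-1}$, and let
$\ell=\ln(d\mu/d\nu)$. Since $\mu(\cE_j)=1/2$, the Cauchy--Schwarz inequality
and Lemma 1 give
\[
\EE_\mu(\ell\,|\,\cE_j)\le\EE_\mu\ell+\sqrt{\Var_\mu\ell}\le d .
\]
By Jensen's inequality,
$\nu(\cE_j)=\frac12\EE_\mu(e^{-\ell}|\cE_j)\ge\frac12e^{-d}$.

Suppose that $\PP(\cK_j)\ge1-\alpha$, and that $N_i$ of the first $j$ steps are
assigned to $i$. Then
\[
0<\beta(\alpha,M_i)\le\QQ_{M_i}(\cK_j)\le\exp\{-N_ie^{-d}/2\}.
\]
Summing the resulting bounds on $N_i$, we see that the procedure stops and that
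the first inequality in \eqref{th3} holds. Further,
$\sum_{j\le N}\PP(\cE_j)=1-\PP(\cK_N)>\alpha$. By Lemma 1 with $M=I$ we may take
$\Lambda=1+3\sigma$ in Lemma 3, which gives the second inequality.
\qquad$\Box$

\section{Proofs of Theorem 1 and Theorem 2}

To bound the number of steps for arbitrary sets, we force every step to remove
$\PP$-probability at least $e^{-nR}$, lowering the threshold below the median
when necessary. The additional probability removed in this way does not count
in Lemma 3, so we must show that its total is small. We show that a point
removed in this way, after a small random perturbation, is unlikely to fall
in $\cD$. By F, such points form a set of small probability.

In Sections 3.1--3.3, either $s\le3$ and $\kappa=\kappa(s)$, or $s=\infty$ and
$\kappa=5/66$.

\subsection{An entropy inequality}

{\bf Lemma 4}. {\it There are $c_1,c_2>0$, depending only on $s$, with the
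following property. Let $V\in\cC_n(s)$, let $\nu\in\cL(V)$ have a smooth
positive density with $J(\nu)<\infty$, and put
\[
\Delta(\nu)=J(\nu)-\left[\EE_\nu(y,A_Vy)-\tr A_V\right].
\]
Then}
\begin{equation}\label{ent}
D(\nu\|\PP)\le\kappa n+c_1\Delta(\nu)+c_2\left(\EE_\nu\|y\|^2-n\right).
\end{equation}

{\it Proof}. Use an orthonormal basis in which
$A_V=\operatorname{diag}(a_i)$, $0\le a_i\le\rho$. Then
\begin{equation}\label{Delta}
\Delta(\nu)=\sum_i\Delta_i,\qquad \Delta_i=J_i-1+(1-a_i)(v_i-1).
\end{equation}

{\it The case $s=\infty$}. Since $v_i\ge1/J_i$, we have
$\Delta_i\ge J_i-1-(1-1/J_i)_+$. Let $c_0=33/20>e^{1/2}$. If $J_i\le1$, then
\[
\ln J_i-c_0\Delta_i\le\ln J_i-c_0(J_i-1)\le c_0-1-\ln c_0<0.15<5/33 .
\]
If $J_i=e^u>1$, then $\Delta_i\ge e^u-2+e^{-u}\ge u^2$, and
\[
\ln J_i-c_0\Delta_i\le u-c_0u^2\le1/(4c_0)=5/33 .
\]
Now C gives \eqref{ent} with $c_1=c_0/2$ and $c_2=1/2$.

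{\it The case $s\le3$}. For $0<b<\rho$ put
\begin{equation}\label{kpm}
k_-=1-\rho+b,\qquad k_+=1+b,\qquad q=k_-+b .
\end{equation}
In \eqref{theta} we then have $\theta=bk_-/\rho$, and $\varphi$ is the function
maximized in \eqref{kappa}. It is positive, tends to zero at both ends of the
interval, and has derivative $\frac12[1-(q/\rho)\ln(k_+/k_-)]$. Fix a maximizer
$b$. Then
\begin{equation}\label{stat}
q=\frac{k_+-k_-}{\ln(k_+/k_-)},\qquad 2q\kappa=q\ln k_+-bk_- .
\end{equation}
The logarithmic mean does not exceed the arithmetic mean, so
$q\le(k_++k_-)/2=(1+q)/2$. Hence $q\le1$.

Put $\lambda=(1-\rho)/k_-=1-b/k_-$ and $w=\rho/k_-=s\lambda$. The first
equality in \eqref{stat} reads
\[
2-\lambda=q/k_-=w/\ln(1+w),
\]
and the last expression increases with $w$. If $\lambda<13/30$, then $w<1.3$,
and we would get $47/30<1.3/\ln2.3<1.561$, which is false. So
$\lambda\ge13/30$, and
\begin{equation}\label{num}
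c(13/30)<0.637<30/47\le1/(2-\lambda)=k_-/q .
\end{equation}
This is the only place where $s\le3$ is used.

Let $k_i=1-a_i+b\in[k_-,k_+]$ and $G=\operatorname{diag}(1/k_i)$. Since
$(1-a_i)/k_i\ge\lambda$, fact A shows that the law of the vector
$(\sqrt{k_i}\,y_i)$ satisfies the Poincar\'e inequality in D with constant
$13/30$. This law is even. By D and \eqref{num},
\[
2qD(\nu\|\QQ_G)\le k_-\sum_i(J_i/k_i-2+k_iv_i).
\]
Also $D(\nu\|\PP)=D(\nu\|\QQ_G)+\frac12\sum_i[\ln k_i+(1-k_i)v_i]$. Combining
these relations with \eqref{Delta} and collecting terms, we obtain
\begin{equation}\label{sumT}
2qD(\nu\|\PP)-\Delta(\nu)-b(2-k_-)\sum_i(v_i-1)\le\sum_iT_i,
\end{equation}
where
\[
T_i=-(k_i-k_-)(J_i/k_i+k_+v_i-2)+q\ln k_i+k_+-k_i-bk_- .
\]
Since $J_iv_i\ge1$, we have
$J_i/k_i+k_+v_i-2\ge2\sqrt{k_+/k_i}-2\ge\ln(k_+/k_i)$. Therefore, by
\eqref{stat},
\[
T_i\le2q\kappa-(k_i+b)h(k_i),\qquad h(k)=\ln\frac{k_+}k-\frac{k_+-k}{k+b}.
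\]

We check that $h\ge0$ on $[k_-,k_+]$. By \eqref{stat}, $h(k_-)=h(k_+)=0$. The
derivative $h'(k)$ has the sign of the concave function $k(1-k)-b^2$. That
function is nonnegative at $k_-$, because $k_-\ge b$ and $1-k_-=b+1-q\ge b$. So
$h$ first increases and then decreases, and hence $h\ge0$.

Thus $T_i\le2q\kappa$, and \eqref{sumT} gives \eqref{ent} with $c_1=1/(2q)$ and
$c_2=b(2-k_-)/(2q)$. \qquad$\Box$

\subsection{Perturbation of a conditioned law}
From now on $\cK_0=\{y:\|y\|^2\le n+n^{2/3}\}$. Note that $\PP(\cK_0)\to1$, and
that $\|y\|^2\le2n$ on $\cK_0$.

{\bf Lemma 5}. {\it Let $\varepsilon>0$ and $\tau=\varepsilon/4$. Let
$V\in\cC_n(s)$, let $\cB\subseteq\cK_0$ be a body, and suppose that
$\mu=\QQ_V(\cdot\,|\cB)$ satisfies $D(\mu\|\PP)\ge n(\kappa+3\varepsilon)$. Then
$\mu_\tau(\cB)\le C/n$, where $C$ depends only on $s$ and $\varepsilon$.}

{\it Proof}. We may assume that $c_2n^{2/3}\le\varepsilon n$. Put
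\[
d(t)=D(\mu_t\|\PP),\qquad g(t)=D(\mu_t\|\QQ_V),\qquad
z(t)=\EE_{\mu_t}(y,A_Vy)-\tr A_V .
\]
Then $z(t)=e^{-2t}z(0)\le2n$, and $g(t)=d(t)-z(t)/2+\text{const}$ by
\eqref{LR}. By C, $g'(t)=-\Delta(\mu_t)$ for $t>0$, and $g(0+)\le g(0)$.
Moreover, $\mu_t\in\cL(V)$ by A, and $\EE_{\mu_t}\|y\|^2\le n+n^{2/3}$.

If $d(\tau)\ge n(\kappa+2\varepsilon)$, the same bound holds on $(0,\tau]$, and
Lemma 4 gives $\Delta(\mu_t)\ge\varepsilon n/c_1$ there. Then
$g(0)-g(\tau)\ge\tau\varepsilon n/c_1$. If $d(\tau)<n(\kappa+2\varepsilon)$, then
\[
g(0)-g(\tau)=d(0)-d(\tau)-\int_0^\tau z(t)\,dt
\ge\varepsilon n-2n\tau=\varepsilon n/2 .
\]
In both cases $g(\tau)\le g(0)-2\gamma n$ with $\gamma=\gamma(s,\varepsilon)>0$.

Let $f$ be the density of $\mu_\tau$, which is log-concave, and consider
\[
\ell(y)=\ln\frac{d\mu_\tau}{d\QQ_V}(y)=\ln f(y)+\frac12(y,V^{-1}y)+\text{const}.
\]
Under $\mu_\tau$ the mean of $\ell$ is $g(\tau)$. By E and A, the variances of
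the two nonconstant terms are at most $n$ and $\EE_{\mu_\tau}(y,V^{-1}y)\le2n$.
So $\Var\ell\le6n$. Since $\QQ_V(\cB)=e^{-g(0)}$,
\[
\mu_\tau(\cB)\le\mu_\tau\{\ell>g(\tau)+\gamma n\}+e^{g(\tau)+\gamma n}\QQ_V(\cB)
\le\frac6{\gamma^2n}+e^{-\gamma n}.\qquad\Box
\]

\subsection{Proof of Theorem 2}
Write $R=\kappa+4\varepsilon$, and let $n$ be large. All estimates below are
uniform in $\cM$. Run the procedure of Section 2.3 from the ball $\cK_0$ with
$\eta=(\ln n)/n$. Then
\begin{equation}\label{temper}
\QQ_V\le n\widetilde\QQ_V\quad\text{on }\cK_0,\qquad
\widetilde V\le\eta^{-1}I,\qquad \widetilde V\in\cC_n(s).
\end{equation}
Since $\|\nabla X_j\|^2\le2n$ on $\cK_0$, fact A bounds the variances in
Lemma 3 by $2n/\eta$. So in Lemmas 2 and 3 we may take
\[
\Lambda=5n/\sqrt{\ln n}=o(n).
\]

The thresholds are chosen as follows. If $\PP(\cE_j)\ge e^{-nR}$, put
$x_j=m_j$. Otherwise choose $0<x_j<m_j$ such that
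$\PP(\cK_{j-1}\setminus\cK_j)=e^{-nR}$. This is possible by continuity, since
$\PP(\cK_{j-1})\ge1-\alpha>e^{-nR}$. Every step removes probability at least
$e^{-nR}$, so the procedure stops with $N\le e^{nR}$.

Consider a step $j\le N-1$ with $x_j<m_j$. For each
$u\in\{x_j,x_j+1,x_j+2,\ldots\}$ with $u<m_j$, define a body and a {\it layer}
\[
\cB=\cK_{j-1}\cap\{X_j\le u+1\},\qquad \cT=\cB\cap\{X_j>u\}.
\]
Then $\cD\subseteq\cB$ and $\cT\subseteq\cK_{j-1}\setminus\cK_j$, so
$\PP(\cT)\le e^{-nR}$. The layers, for all $j$ and $u$, are disjoint. Let
$\mathcal U$ be their union. The set $\cK_0\setminus\cK_N$ is covered by
$\mathcal U$, the sets $\cE_j$, and a set of probability at most $e^{-nR}$
removed at the last step. Hence
\begin{equation}\label{mass}
\sum_{j\le N}\PP(\cE_j)\ge\alpha-\PP(\mathcal U)-o(1).
\end{equation}

We show that $\PP(\mathcal U)\to0$. Fix a layer, and put
$\mu=\QQ_{\widetilde V_j}(\cdot\,|\cB)$. On $\cB$ we have
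$d\mu/d\PP=e^{X_j}/W$, where $W=\int_{\cB}e^{X_j}d\PP$. By Lemma 2,
$\mu(\cT)\ge1/(3\Lambda)$, and therefore
\begin{equation}\label{W}
W\le3\Lambda e^{u+1}\PP(\cT)\le9\Lambda e^u\PP(\cT).
\end{equation}
By \eqref{W} and the second part of Lemma 2,
\[
D(\mu\|\PP)=\EE_\mu X_j-\ln W\ge nR-3\Lambda-\ln(9\Lambda)
\ge n(\kappa+3\varepsilon).
\]
So Lemma 5 applies to $\widetilde V_j$ and $\cB$. Since $X_j>u$ on $\cT$,
relation \eqref{W} also shows that $\PP(\cdot\,|\cT)\le9\Lambda\mu$. Thus, for
$Y\sim\PP$,
\[
\Pr\{Y_\tau\in\cD\,|\,Y\in\cT\}\le9\Lambda\mu_\tau(\cB)\le45C/\sqrt{\ln n}.
\]
Summing over the layers and using F, we get
\[
[(1-\alpha)\PP(\mathcal U)]^{1/(1-e^{-\tau})}
\le\Pr\{Y\in\mathcal U,\ Y_\tau\in\cD\}\le45C/\sqrt{\ln n}.
\]
As $\tau$ is fixed, $\PP(\mathcal U)\to0$.

By \eqref{mass}, Lemma 3 now applies with $\zeta\ge(\alpha-\alpha')/2$. Together
with \eqref{temper} it gives
\[
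\beta(\cD,\cM)\le\frac{66\,n\Lambda}{\alpha-\alpha'}\,\beta(\alpha',\cM')
\le n^2\beta(\alpha',\cM').\qquad\Box
\]

\subsection{Upper bounds in Theorem 1}
It remains to pass from $\alpha'$ to $\alpha$.

{\bf Lemma 6}. {\it For $0<\alpha'<\alpha<1$ there is $C=C(\alpha,\alpha')$
such that $\beta(\alpha',\cM')\le e^{C\sqrt n}\beta(\alpha,\cM')$ for every
finite $\cM'\subseteq\cC_n(\infty)$.}

{\it Proof}. Among the convex combinations $L$ of the functions $L_V$,
$V\in\cM'$, choose one that maximizes $\EE_{\PP}\ln L$, and denote the maximum
by $a$. For $V\in\cM'$ and $0<t<1$ we have
$t^{-1}\EE_{\PP}\ln[1+t(L_V/L-1)]\le0$. Monotone convergence as $t\downarrow0$
gives $\EE_{\PP}(L_V/L)\le1$. (This is Li's inequality \cite{Li}, a version of
\eqref{dom} for mixtures.) By \eqref{LR}, $\|\nabla\ln L(y)\|\le\|y\|$, so
$\Var_{\PP}\ln L\le n$ by A.

The region $\{\ln L\le a+\sqrt{n/\alpha'}\}$ therefore has false alarm
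probability at most $\alpha'$, and shows that
$\beta(\alpha',\cM')\le\exp\{a+\sqrt{n/\alpha'}\}$. On the other hand, any
region $\cD$ with $\alpha(\cD)\le\alpha$ has a part of $\PP$-probability at
least $(1-\alpha)/2$ on which $\ln L\ge a-\sqrt{2n/(1-\alpha)}$. Hence
\[
\beta(\cD,\cM')\ge\int_{\cD}L\,d\PP\ge
\frac{1-\alpha}2\exp\left\{a-\sqrt{2n/(1-\alpha)}\right\}.\qquad\Box
\]

Theorem 2 with $\alpha'=\alpha/2$ and Lemma 6 give
\[
\beta(\alpha,\cM')\le\beta(\alpha,\cM)\le\beta(\cD,\cM)
\le n^2e^{C\sqrt n}\beta(\alpha,\cM').
\]
So \eqref{repl} holds with an error $O(\sqrt n)$, and the bank attains the
minimax exponent. This proves that $R(s)\le\kappa(s)$ for $s\le3$, and that
$R(s)\le R(\infty)\le5/66<\ln1.08$ for all $s$.

\subsection{Proof of Proposition 1 and lower bounds in Theorem 1}
Put $G_\Pi=k_-^{-1}\Pi+k_+^{-1}(I-\Pi)$. Since $V_\Pi^{-1}=G_\Pi^{-1}-bI$,
\[
L_{V_\Pi}(y)=B_n\,e^{b(\|y\|^2-n)/2}L_{G_\Pi}(y),
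\]
where the number $B_n$ does not depend on $\Pi$ or $y$. On the shell
$\mathcal W=\{y:|\,\|y\|^2-n|\le n^{2/3}\}$ the middle factor is $e^{o(n)}$. By
\eqref{theta}, $\tr G_\Pi=n+O(1)$. So both $\PP(\mathcal W)$ and
$\QQ_{G_\Pi}(\mathcal W)$ tend to $1$.

Let $\bar L$ be the average of $L_{G_\Pi}$ over the rotation invariant law of
$\Pi$. It depends only on $\|y\|^2$, and the derivative of $\ln\bar L$ in this
variable is at most $k_+/2$ in absolute value. Since
$\int_{\mathcal W}\bar L\,d\PP\to1$, we have $\bar L\ge1/2$ at some point of
$\mathcal W$. Hence $\bar L\ge e^{-o(n)}$ on all of $\mathcal W$. For every
region $\cD$ with $\alpha(\cD)\le\alpha$ this gives
\begin{equation}\label{orbit}
\beta(\cD,\mathcal O_n)\ge B_ne^{-o(n)}\int_{\cD\cap\mathcal W}\bar L\,d\PP
\ge B_ne^{-o(n)} .
\end{equation}

Now let $\cM'$ correspond to projections $\Pi_1,\ldots,\Pi_N$, $N\le e^{nR}$,
and take
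\[
\cD'=\mathcal W\cap\bigcap_{j\le N}\{L_{G_{\Pi_j}}\le2e^{nR}/\alpha\}.
\]
By Markov's inequality, $\alpha(\cD')\le\alpha$ for large $n$. Under
$\QQ_{G_\Pi}$, the variable $\ln L_{G_\Pi}$ is distributed as
$\frac12\sum_i[\ln k_i+(1/k_i-1)\xi_i^2]$. Here the $\xi_i$ are independent
standard normal variables, $\lfloor\theta n\rfloor$ of the $k_i$ equal $k_-$,
and the others equal $k_+$. The mean of this sum is $n\varphi+O(1)$. Since
$R<\varphi$, Chernoff's bound gives, for some $c>0$,
\[
\beta(\cD',\cM')\le B_ne^{o(n)}\QQ_{G_\Pi}\{L_{G_\Pi}\le2e^{nR}/\alpha\}
\le B_ne^{-2cn}.
\]
Comparison with \eqref{orbit} proves Proposition 1. \qquad$\Box$

For $s<\infty$ take the maximizer $b$ in \eqref{kappa}, and $k_\pm$ from
\eqref{kpm}. Then $V_\Pi=I+s\Pi\in\cC_n(s)$ and $\varphi=\kappa(s)$, so
$R(s)\ge\kappa(s)$. Letting $s\to\infty$ in \eqref{kappa} with $b$ fixed, we get
$R(\infty)\ge\kappa(\infty)$. Finally, the choice $b=0.4$ gives
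\[
\kappa(\infty)\ge\tfrac12(\ln1.4-0.16\ln3.5)>0.068>\ln1.07 .
\]
Theorem 1 is proved. \qquad$\Box$

\section{Stationary Stochastic Signals}

Let the signal in \eqref{mod2} be stationary, with a spectral density $f$ from
a class $\mathcal F$, where $0\le f\le s<\infty$. Then $V_f=I+T_n(f)\in\cC_n(s)$,
where $T_n(f)$ is the Toeplitz matrix with entries
$(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)e^{i(j-l)\omega}d\omega$. Let
$r(\varepsilon)$ be the least size of an $\varepsilon$-net of $\mathcal F$,
contained in $\mathcal F$, for the norm
$\|f\|^2=(2\pi)^{-1}\int_{-\pi}^{\pi}f^2d\omega$.

{\bf Corollary 1}. {\it Let $0<\alpha'<\alpha<1$ and $r(\varepsilon)<\infty$.
The set $\cM=\{V_f:f\in\mathcal F\}$ has a subset $\cM'$, and a bank $\cD$ on
$\cM'$ with $\alpha(\cD)\le\alpha$, such that
\[
\#\cM'\le Cn\,r(\varepsilon)\,e^{(1+s)n\varepsilon^2},\qquad
\beta(\cD,\cM)\le C\sqrt n\,\beta(\alpha',\cM'),
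\]
where $C$ depends only on $s$, $\alpha$ and $\alpha'$.}

{\it Proof}. Let $f,g\in\mathcal F$ with $\|f-g\|\le\varepsilon$, and let
$1+z_i$ be the eigenvalues of $V_g^{-1/2}V_fV_g^{-1/2}$. Then
$1+z_i\ge1/(1+s)$ and $\sum_iz_i^2\le\tr[T_n(f-g)^2]\le n\varepsilon^2$. Since
$z-\ln(1+z)\le z^2/(1+z)$,
\[
D(V_f\|V_g)+\sigma(V_f,V_g)\le\tfrac12(1+s)n\varepsilon^2+\sqrt{n\varepsilon^2/2}
\le(1+s)n\varepsilon^2+1 .
\]
By \eqref{LR}, $\beta(\alpha,V_g)\ge(1-\alpha)(1+s)^{-n/2}$. Also
$\sigma(V_f,I)\le s\sqrt n$. Apply Theorem 3, taking for $M_i$ the matrices of
the net. \qquad$\Box$

\section{Examples}

{\bf Example 1} (unknown arrival time). Fix any $k\times k$ matrix $V\ge I$,
$V\ne I$, and write $D=D(V\|I)$, $\sigma=\sigma(V,I)$. Let $n=kT$. Let $\cM$
consist of the $T$ block diagonal matrices with one block equal to $V$ and the
other blocks equal to $I$. Their likelihood ratios are independent and
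identically distributed under $\PP$, so their average tends to $1$ in
$L^1(\PP)$ as $T\to\infty$. Hence $\beta(\alpha,\cM)\ge(1-\alpha)/2$ for
large $T$.

Let $s_i$ be the eigenvalues of $V-I$. Under $\QQ_V$, the variable $\ln L_V-D$
is distributed as $\frac12\sum_is_i(\xi_i^2-1)$. Thus for $u\ge0$
\[
\ln\EE e^{-u(\ln L_V-D)}=\frac12\sum_i[us_i-\ln(1+us_i)]\le\frac{u^2\sigma^2}2 .
\]
If $\#\cM'\le\alpha'e^{D-z\sigma}$ with $z>0$, the bank with all thresholds
equal to $e^{D-z\sigma}$ shows that $\beta(\alpha',\cM')\le e^{-z^2/2}$. So, for
large $T$, any subset that satisfies the second inequality in \eqref{th3}, with
some test of level $\alpha$, has
\[
\ln\#\cM'\ge D-C\sigma\sqrt{\ln(2+\sigma)}-C,\qquad C=C(\alpha,\alpha').
\]
Theorem 3 gives $\ln\#\cM'\le D+\sigma+C$ for every $T$.

{\bf Example 2} (the general model). In Proposition 1 take $k_-=1/2$, $k_+=k>2$
and $b=-k$. All eigenvalues of $V_\Pi$ lie in $[1/(2k),1/k]$. Here $\theta<1/2$,
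and so $\varphi\ge\frac14\ln(k/2)$. Since $k$ is arbitrary, no finite rate is
sufficient for all sequences of sets in model \eqref{mod1}. Thus the condition
$V\ge I$ cannot be dropped from Theorem 1.

{\bf Example 3} (smooth spectra). For the autoregressive signals considered in
\cite{ZP,B21},
\[
f_a(\omega)=\frac{1-a^2}{1-2a\cos\omega+a^2},\qquad 0\le a\le a_0<1,
\]
we have $r(\varepsilon)=O(1/\varepsilon)$. Corollary 1 with
$\varepsilon=n^{-1/2}$ gives a bank of $O(n^{3/2})$ detectors. For a class of
spectral densities bounded in the H\"older norm of order $p>0$, we have
$\ln r(\varepsilon)=O(\varepsilon^{-1/p})$ \cite{KT}. The choice
$\varepsilon=n^{-p/(2p+1)}$ gives $\ln\#\cM'=O(n^{1/(2p+1)})$. In both cases
the bank has level $\alpha$, and its miss probability is at most
$C\sqrt n\,\beta(\alpha',\cM)$.

\renewcommand{\refname}{\centerline{\large\normalfont REFERENCES}}
\end{document}
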